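\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}

\title{\textbf{How Much Can a Learning Rate Schedule Accelerate Gradient Descent under $(\rho,K_0,K_\rho)$-Smoothness?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ge, Pan, An and Zhang showed that a loss-dependent warmup speeds up gradient descent (GD) on convex functions with $\nm{\nabla^2f}\le K_0+K_\rho(f-f^\star)^\rho$. We improve their iteration bound polynomially, for the same algorithm and the same class, by changing only the learning rates. Where their bound is $N_0$, a schedule fixed in advance needs $O(N_0^{0.894})$ steps, with an extra logarithm at $\rho=1$. Its dependence on the accuracy is $\epsilon^{-\theta}$ with $\theta=\log_{1+\sqrt2}2\approx0.786$. For every $\rho>1$ we prove a lower bound for all prescribed schedules that matches both terms of the upper bound up to an arbitrarily small loss in the exponents. In particular, the optimal exponent of the warmup cost is $(1+\theta)/2\approx0.893$. Non-increasing schedules, in contrast, do no better than a constant learning rate.
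\end{abstract}

\section{Introduction}

Consider the problem $\min_{w\in\RR^d}f(w)$ and the gradient descent iteration
\[
w_{t+1}=w_t-\eta_t\nabla f(w_t).
\]
The only design choice is the schedule $\{\eta_t\}$. In deep learning it usually starts small and then grows, a practice called warmup \cite{goyal}. Liu et al.\ \cite{liu} explain its benefit through $(\rho,K_0,K_\rho)$-smoothness, under which the curvature can be large only where the loss is large. Let $f$ be convex, with initial gap at most $\Delta$ and initial distance to a minimizer at most $D$. Their Theorem~2 shows that a learning rate inversely proportional to the current curvature bound reaches accuracy $\epsilon$ in $O(N_0)$ steps, where
\begin{equation}\label{eq:N0}
N_0=\frac{K_0D^2}{\epsilon}+K_\rho D^2\max\{\Delta^{\rho-1},\epsilon^{\rho-1}\}.
\end{equation}
Their bound for a constant learning rate is $O((K_0+K_\rho\Delta^\rho)D^2/\epsilon)$.

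We ask how far \eqref{eq:N0} is from the best that a schedule can do. On $L$-smooth functions, occasional long steps accelerate GD \cite{ap}. Such steps overshoot, however, and under generalized smoothness an overshoot can land where the curvature is far larger than the schedule expects. We determine how long the steps can safely be and what they then achieve. Throughout,
\[
\mu=1+\sqrt2,\qquad\theta=\log_\mu2=0.7864\ldots,\qquad\beta=\frac{1+\theta}{2}=0.8932\ldots
\]
The paper makes three contributions.
\begin{enumerate}
\item We give a warmup schedule with long steps that needs $O(N_0^\beta)$ iterations for every $\rho\ne1$, and $O(\epsilon^{-\theta})$ iterations as $\epsilon\to0$ for every $\rho$ (Theorem~\ref{thm:upper}). It uses neither $f^\star$ nor function values. At $\rho=1$ the warmup term has an extra logarithm. With $f^\star$ known, as in \cite{liu}, we get $O(N_0^{0.929})$ there (Corollary~\ref{cor:one}).
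\item For $\rho>1$ we show that no prescribed schedule improves either exponent (Theorem~\ref{thm:lower}).
\item For $\rho>1$ we show that the constant learning rate is optimal, up to a constant factor, among non-increasing schedules on convex functions (Theorem~\ref{thm:mono}).
\end{enumerate}

\section{Related Work}

\paragraph{Warmup and generalized smoothness.}
Curvature bounds in terms of the gradient norm were introduced in \cite{zhang,li}. The condition in terms of the gap is studied in \cite{liu,alimisis,lk}, where the convex guarantees for GD are of order $N_0$ at best. Kovalev and Malinovsky \cite{km} analyze prescribed warmup for projected GD under a generalized Lipschitz condition. This covers $\rho\le1$ and gives $N_0$ up to logarithms. For $\rho=1$, lower bounds are known for constant learning rates \cite{alimisis} and, on nonconvex functions, for non-increasing ones \cite{liu}. We know of no earlier guarantee for GD on this class that is polynomially better than $N_0$ in both terms.

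\paragraph{Momentum.}
Faster rates are available if the algorithm is changed. For $\rho=1$, Lobanov \cite{lobanov} obtains $O(D\sqrt{K_0/\epsilon}+(1+D\sqrt{K_1})(1+\log(\Delta/\epsilon)))$ with Nesterov momentum; see \cite{everest} for the gradient-dependent class. Like \cite{liu}, we study what learning rates alone can do.

\paragraph{Long steps.}
The silver schedule is due to Altschuler and Parrilo \cite{ap}, and Lemma~\ref{lem:silver} is a form of the concatenation inequalities of \cite{gsw,zj}. Kornowski and Shamir \cite{ks} drew attention to overshooting. Zhang, Lee, Du and Chen \cite{anytime} controlled it for $L$-smooth functions by repeating silver blocks of slowly growing order, which gives the anytime rate $T^{-1/\beta}$. Our schedule combines their repetition idea with warmup and with a bound that confines each block to a sublevel set.

\paragraph{Lower bounds for schedules.}
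Ma and Chen \cite{mc} prove a lower bound for prescribed schedules on $L$-smooth functions. From that line of work we take the idea of passing an overshoot along selected long steps, each with its own coordinate. As we recall them, 2026 preprints of Jung, Cho and Yun and of Ye and Liu use one-sided chains, and the latter uses a turning gradient and a submodularity argument to approach the silver exponent. We attribute these ideas from memory and claim no novelty for the ideas in Lemmas~\ref{lem:chain} and~\ref{lem:extremal}, or for the role of $\theta$ in the $L$-smooth case. Our contribution is the matching pair of bounds under generalized smoothness. Every lemma we use is proved below.

\section{Generalized Smoothness}\label{sec:smooth}

\subsection{The Function Class}

Fix $\rho,K_0,K_\rho>0$ and write $\ell(s)=K_0+K_\rho s^\rho$.

\begin{assumption}\label{as}
The function $f:\RR^d\to\RR$ is convex and $C^2$, and has a minimizer $w^\star$. With $F=f-f(w^\star)$, we have $\nm{\nabla^2f(w)}\le\ell(F(w))$ for all $w$. Moreover, $\nm{w_0-w^\star}\le D$ and $F(w_0)\le\Delta$.
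\end{assumption}

The two parts of $\ell$ are equal at the level $\Delta_c$, and $R$ measures $D$ on the length scale of that level:
\[
\Delta_c=(K_0/K_\rho)^{1/\rho},\qquad R^2=\frac{K_0D^2}{\Delta_c},\qquad Q(s)=\frac{\ell(s)D^2}{s}.
\]
Every value $0<s\le F(w_0)$ is taken on the segment $[w^\star,w_0]$, and Taylor's formula at $w^\star$ gives $s\le\ell(s)D^2/2$. By lowering $\Delta$ if necessary, we may therefore assume that
\begin{equation}\label{eq:norm}
Q(s)\ge2\qquad\text{for }0<s\le\Delta.
\end{equation}

\subsection{Properties on Sublevel Sets}

On a sublevel set, $f$ satisfies the usual inequalities for smooth convex functions. Related local statements appear in \cite{li,liu}. In part (c) the two points may be far apart, which is what long steps require.

\begin{lemma}\label{lem:basic}
Suppose Assumption~\ref{as} holds, $s>0$ and $F(x)\le s$.
\begin{enumerate}
\item[(a)] A gradient step from $x$ with learning rate at most $1/\ell(s)$ does not increase $f$, and $\nm{\nabla f(x)}^2\le2s\ell(s)$.
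\item[(b)] If $\nm{y-x}\le\frac12\sqrt{s/\ell(2s)}$, then $F(y)\le2s$.
\item[(c)] If $F(y)\le s$ and $L\ge8\ell(2s)$, then
\begin{equation}\label{eq:coco}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac1{2L}\nm{\nabla f(x)-\nabla f(y)}^2.
\end{equation}
\end{enumerate}
\end{lemma}

\section{Theory of GD}\label{sec:gd}

\subsection{Upper Bounds}\label{sec:upper}

Let $\pi_0$ be the empty list and $\pi_{k+1}=(\pi_k,\,1+\mu^{k-1},\,\pi_k)$. The silver list $\pi_k$ has $2^k-1$ entries, with sum $\mu^k-1$. The \emph{block of order $k$ and base $1/L$} is the list of learning rates $(1,\pi_k)/L$. It has $2^k$ entries, with sum $\mu^k/L$.

\paragraph{The schedule.}
Given $0<\epsilon\le\Delta$, set
\[
\sigma_*=\min\{\Delta,\max\{\epsilon,\Delta_c\}\},\quad
\sigma_j=\max\{\sigma_*,2^{-j}\Delta\},\quad
L_j=8\ell(4\sigma_j),\quad
\Gamma_j=4D\sqrt{L_j/\sigma_j}.
\]
Let $J$ be the first index with $\sigma_J=\sigma_*$. Put $\delta_j=\sigma_j$ for $j<J$ and $\delta_J=\epsilon$. Let $S$ denote the sum of the learning rates listed so far, initially $0$. For $j=0,\dots,J$, stage $j$ is the following loop.
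\begin{quote}
While $S<D^2/\delta_j$, append the block of base $1/L_j$ whose order is the largest $k\ge0$ with $\mu^k\le L_jS/\Gamma_j$. Use order $0$ if there is no such $k$.
\end{quote}
Two quantities warm up. The base rate $1/L_j$ grows as the guaranteed loss falls. Within a stage, the long steps grow as the guaranteed gradient norm falls.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, GD with this schedule ends at a point $w_T$ with $F(w_T)\le\epsilon$, and
\[
T\le C_\rho\left[Q(\sigma_*)^\beta\Big(\frac{\sigma_*}{\epsilon}\Big)^\theta+T_{\rm warm}\right],
\qquad
T_{\rm warm}=\begin{cases}
0,&\rho<1,\\
(K_1D^2)^\beta\log(\Delta/\sigma_*),&\rho=1,\\
(K_\rho D^2\Delta^{\rho-1})^\beta,&\rho>1.
\end{cases}
\]
The constant $C_\rho$ depends only on $\rho$.
\end{theorem}

Since $\ell(\sigma_*)\le2\ell(\epsilon)$ and $\theta<\beta$, the first term is at most $(2Q(\epsilon))^\beta\le(2N_0)^\beta$. Thus $T=O(N_0^\beta)$ for all parameter values when $\rho\ne1$. When $\rho>1$ and $\epsilon\le\Delta_c\le\Delta$, the bound reads
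\begin{equation}\label{eq:main}
T=O\left(R^{1+\theta}\Big(\frac{\Delta_c}{\epsilon}\Big)^{\theta}+\big(K_\rho D^2\Delta^{\rho-1}\big)^{\frac{1+\theta}2}\right).
\end{equation}
The bound \eqref{eq:N0} is this expression with $\theta$ replaced by $1$.

At $\rho=1$, the logarithm can be removed by starting with normalized gradient steps \cite{nesterov}.

\begin{corollary}\label{cor:one}
If $\rho=1$ and $f^\star$ is known, GD with adaptive learning rates reaches accuracy $\epsilon$ in
\[
O\big(Q(\epsilon)^\beta+(K_1D^2)^{(2+\theta)/3}\big)=O(N_0^{0.929})
\]
steps, regardless of $\Delta$.
\end{corollary}

\subsection{Lower Bounds of GD}\label{sec:lower}

A \emph{prescribed schedule} is a list $\eta_0,\dots,\eta_{T-1}\ge0$ that may depend on $\rho,K_0,K_\rho,D,\Delta$ and $\epsilon$, but not otherwise on $f$. It is \emph{successful} if $\min_{t\le T}F(w_t)\le\epsilon$ on every instance of Assumption~\ref{as}, in every dimension.

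\begin{theorem}\label{thm:lower}
For every $\rho>1$ and $0<\theta'<\theta$ there is $C=C(\rho,\theta')$ with the following property. If $9\epsilon\le\Delta_c\le\Delta$ and $R^2\ge C\log(2\Delta/\Delta_c)$, then every successful prescribed schedule has
\[
T\ge\frac1C\left[R^{1+\theta'}\Big(\frac{\Delta_c}{\epsilon}\Big)^{\theta'}+\big(K_\rho D^2\Delta^{\rho-1}\big)^{\frac{1+\theta'}2}\right].
\]
\end{theorem}

This matches \eqref{eq:main} term by term. The first term of \eqref{eq:main} equals $R^{1-\theta}(K_0D^2/\epsilon)^\theta$, so the silver bound for $K_0$-smooth functions is out of reach even after warmup. The reason is that for $\rho>1$ the class contains arbitrarily steep walls of bounded width. A schedule that is too short can be made to overshoot into such a wall.

\begin{theorem}\label{thm:mono}
For every $\rho>1$ there is $C=C(\rho)$ such that, if $9\epsilon\le\Delta_c\le\Delta$ and $R\ge C$, every successful non-increasing prescribed schedule has
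\[
T\ge\frac{(K_0+K_\rho\Delta^\rho)D^2}{C\epsilon}.
\]
\end{theorem}

This matches the constant learning rate bound of \cite{liu}. Compared with \eqref{eq:main}, a schedule that never increases loses a factor that is polynomial in both $\Delta$ and $1/\epsilon$.

\section{Conclusion}

Warming up the long steps together with the base learning rate improves the convex guarantee of \cite{liu} polynomially. For $\rho>1$, the exponents $\theta$ and $(1+\theta)/2$ are optimal among prescribed schedules. The lower bound loses an arbitrarily small power, and it does not cover adaptive, random or negative learning rates. We make no optimality claim for $\rho\le1$, and we do not treat nonconvex or stochastic problems.

\begin{thebibliography}{99}
\bibitem{alimisis} F.~Alimisis, R.~Islamov and A.~Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164, 2025.
\bibitem{ap} J.~Altschuler and P.~Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.
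\bibitem{goyal} P.~Goyal et al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. arXiv:1706.02677, 2017.
\bibitem{gsw} B.~Grimmer, K.~Shu and A.~L.~Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.
\bibitem{ks} G.~Kornowski and O.~Shamir. Open problem: Anytime convergence rate of gradient descent. COLT, 2024.
\bibitem{km} D.~Kovalev and G.~Malinovsky. Near-optimal methods for generalized Lipschitz convex optimization. arXiv:2611.20318, 2026.
\bibitem{li} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin and A.~Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.
\bibitem{liu} Y.~Liu, Y.~Ge, R.~Pan, K.~An and T.~Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972, 2025.
\bibitem{lobanov} A.~Lobanov. A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884, 2026.
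\bibitem{lk} A.~Lobanov and A.~Koloskova. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800, 2026.
\bibitem{mc} J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{everest} M.~Rudomanov, I.~Fomin, A.~Gasnikov and F.~Stonyakin. Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461, 2026.
\bibitem{zhang} J.~Zhang, T.~He, S.~Sra and A.~Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.
\bibitem{zj} Z.~Zhang and R.~Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.
\bibitem{anytime} Z.~Zhang, J.~D.~Lee, S.~S.~Du and Y.~Chen. Anytime acceleration of gradient descent. COLT, 2025.
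\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:smooth}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Suppose $g=\nabla f(x)\ne0$ and put $\varphi(t)=f(x-tg)$. Let $\tau>0$ be the largest number in $(0,1/\ell(s)]$ such that $\varphi\le\varphi(0)$ on $[0,\tau]$. On this interval $\varphi''\le\ell(s)\nm g^2$, so $\varphi(\tau)\le\varphi(0)-\tau\nm g^2/2<\varphi(0)$. Hence $\tau=1/\ell(s)$. The decrease is at most $s$, which gives the gradient bound.

(b) Otherwise, let $y'$ be the first point of $[x,y]$ with $F(y')=2s$. Taylor's formula and (a) give $2s\le s+s/\sqrt2+s/8$, which is false.

(c) Let $z=x-(\nabla f(x)-\nabla f(y))/L$. By (a), $\nm{z-x}\le\frac12\sqrt{s/\ell(2s)}$. By (b), the Hessian norm is at most $L$ on $[x,z]$. Therefore
\[
f(y)+\ip{\nabla f(y)}{z-y}\le f(z)\le f(x)+\ip{\nabla f(x)}{z-x}+\tfrac L2\nm{z-x}^2,
\]
which rearranges to \eqref{eq:coco}.
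\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{One Block}

We first work with $L=1$. For a run $x_{i+1}=x_i-h_ig_i$, $0\le i<n$, with $g_i=\nabla f(x_i)$, write
\[
H=\sum_{i<n}h_i,\qquad v=x_0-x_n,\qquad
\Sigma(c)=\sum_{i<n}h_i\Big(f(x_i)-c-\frac{h_i-1}2\nm{g_i}^2\Big).
\]
Suppose \eqref{eq:coco} holds for the pairs $(u,x_i)$, $i<n$. Sum these inequalities with weights $h_i$ and use $2h_i\ip{g_i}{u-x_i}=\nm{x_{i+1}-u}^2-\nm{x_i-u}^2-h_i^2\nm{g_i}^2$. This gives
\begin{equation}\label{eq:sum}
\Sigma(f(u))+\tfrac12\nm{x_n-u}^2-\tfrac12\nm{x_0-u}^2-\ip v{\nabla f(u)}+\tfrac H2\nm{\nabla f(u)}^2\le0.
\end{equation}

\begin{lemma}\label{lem:silver}
Consider a run with the steps $\pi_k$. Put $a=\mu^k$, $q=\nabla f(x_n)$ and $\Sigma=\Sigma(f(x_n))$. Assume \eqref{eq:coco} with $L=1$ for all pairs of the points involved.
\begin{enumerate}
\item[(i)] $\Sigma\ge\frac12(a^2-a)\nm q^2$.
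\item[(ii)] If $x_0=y-(1+b)p$ with $p=\nabla f(y)$ and $0\le b<a$, then
\[
d:=f(y)-f(x_n)\ge\frac{\nm p^2-\nm q^2}2+\frac{a^2\nm q^2-b^2\nm p^2}{a-b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first derive (ii) from (i). Here $H=a-1$. Taking $u=x_n$ and $u=y$ in \eqref{eq:sum} gives
\begin{align}
0&\ge\Sigma-\tfrac12\nm v^2-\ip vq+\tfrac H2\nm q^2,\notag\\
Hd&\ge\Sigma+\tfrac12\nm v^2+b\ip vp+\tfrac H2\nm p^2.\label{eq:y}
\end{align}
Since $y-x_n=(1+b)p+v$, inequality \eqref{eq:coco} also gives
\[
d\ge\ip q{(1+b)p+v}+\tfrac12\nm{p-q}^2,\qquad
-d\ge-\ip p{(1+b)p+v}+\tfrac12\nm{p-q}^2.
\]
Add the four inequalities with weights $1,1,1,b$. The terms with $v$ and the terms $\ip pq$ cancel:
\[
(a-b)d\ge2\Sigma+\tfrac{a+b}2(\nm p^2+\nm q^2)-b(b+1)\nm p^2.
\]
Inserting (i) yields (ii).

Claim (i) is trivial for $k=0$. For $\pi_{k+1}$, let $y$ be the end of the first copy of $\pi_k$, and let $b=a/\mu$. By (i) for both copies, the quantity $\Sigma$ of the whole run is at least
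\[
\tfrac12(a^2-a)(\nm p^2+\nm q^2)+(a+b)d-\tfrac12b(b+1)\nm p^2.
\]
Insert (ii). The coefficient of $\nm p^2$ is $(a+b)\big(\frac{a-b}2-\frac{b^2}{a-b}\big)$, which vanishes because $a-b=\sqrt2\,b$. Since $\frac{a+b}{a-b}=\mu$, $1+2\mu=\mu^2$ and $2a+b=\mu a$, the coefficient of $\nm q^2$ is $\frac12(\mu^2a^2-\mu a)$. This is (i) for $k+1$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $F(y)\le\sigma$, $L=8\ell(4\sigma)$ and $A=\mu^k/L$. Suppose that $k=0$ or $4A\nm{\nabla f(y)}\le\sqrt{\sigma/L}$. Run the block of order $k$ and base $1/L$ from $y$. All its iterates satisfy $F\le2\sigma$. Its endpoint $y^+$, with $q=\nabla f(y^+)$, satisfies
\begin{gather*}
\nm q\le\nm{\nabla f(y)},\qquad F(y^+)+A\nm q^2\le F(y),\\
\tfrac12\nm{y^+-w^\star}^2+AF(y^+)+\tfrac12A^2\nm q^2\le\tfrac12\nm{y-w^\star}^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Omega=\{F\le2\sigma\}$. By Lemma~\ref{lem:basic}, \eqref{eq:coco} holds on $\Omega$, and $\Omega$ contains the ball of radius $\sqrt{\sigma/L}$ around $y$. Now divide $f$ by $L$, so that $A$ becomes $a=\mu^k$, and write $p=\nabla f(y)$.

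\emph{Confinement.} For $k=0$ use Lemma~\ref{lem:basic}(a). For $k\ge1$ we show by induction that each iterate lies within $4a\nm p$ of $y$, and hence in $\Omega$. Suppose this holds for all iterates before a given iterate $x$. By the recursive definition of $\pi_k$, the steps leading to $x$ are the initial unit step followed by pieces $(\pi_j,1+b_j)$, where $a_j=\mu^j$ and $b_j=\mu^{j-1}$. The unit step contributes $0$ to $\Sigma(f(y))$.

A piece has sum $a_j+b_j$. Let $y'$ be the point from which its last step is taken, and let $q'=\nabla f(y')$. By Lemma~\ref{lem:silver}(i) and $a_j-b_j>\frac12$, the piece has
\[
\Sigma(f(y'))\ge\tfrac12(a_j+b_j)(a_j-b_j-1)\nm{q'}^2\ge-\tfrac14(a_j+b_j)\nm{q'}^2.
\]
By \eqref{eq:coco} and $\frac14\nm{q'}^2\le\frac12\nm{p-q'}^2+\frac12\nm p^2$,
\[
f(y)-f(y')+\tfrac14\nm{q'}^2\le\nm p\,\nm{y-y'}+\tfrac12\nm p^2\le(4a+\tfrac12)\nm p^2.
\]
So the piece contributes at least $-(a_j+b_j)(4a+\frac12)\nm p^2$ to $\Sigma(f(y))$. Apply \eqref{eq:sum} to the run from $y$ to $x$ with $u=y$. This uses \eqref{eq:coco} only at iterates before $x$. With $Z=\nm{x-y}$ and $H\le a$, it gives $\frac12Z^2\le4a^2\nm p^2+a\nm pZ$. Hence $Z\le4a\nm p$.

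\emph{The three inequalities.} Apply Lemma~\ref{lem:silver} with $b=0$ to the steps after the unit step. Convexity gives $d\le\ip p{p+v}$, so \eqref{eq:y} yields $\Sigma\le\frac12(H+H^2)\nm p^2=\frac12(a^2-a)\nm p^2$. With (i), this shows $\nm q\le\nm p$ when $k\ge1$. When $k=0$, adding \eqref{eq:coco} in both orders gives $\nm q^2\le\ip pq$, with the same conclusion.

Part (ii) now gives $d\ge a\nm q^2$, which is the second inequality. For the whole block, $\Sigma(f(y^+))=d+\Sigma\ge\frac12a^2\nm q^2$. The third inequality follows from \eqref{eq:sum} with $u=w^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We show by induction that, between blocks, $F(w)\le\Delta$ and
\begin{equation}\label{eq:pot}
\tfrac12\nm{w-w^\star}^2+SF(w)+\tfrac12S^2\nm{\nabla f(w)}^2\le\tfrac12D^2.
\end{equation}
Both hold at the start. Consider a block of stage $j$. If $j\ge1$, then $S\ge D^2/\sigma_{j-1}$, so \eqref{eq:pot} gives $F(w)\le\sigma_{j-1}/2\le\sigma_j$. If $j=0$, then $F(w)\le\Delta=\sigma_0$. If the order is positive, then $A\le S/\Gamma_j$ and $\nm{\nabla f(w)}\le D/S$, so $4A\nm{\nabla f(w)}\le\sqrt{\sigma_j/L_j}$.

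Thus Lemma~\ref{lem:block} applies, and $F$ does not increase across the block. Add its third inequality, $S$ times its second, and $S^2/2$ times the square of its first. This gives \eqref{eq:pot} at the endpoint, with $S+A$ in place of $S$. At termination $S\ge D^2/\epsilon$, so $F(w_T)\le\epsilon$.

Now count the steps of stage $j$, dropping the index $j$. By \eqref{eq:norm}, $\Gamma\ge16$. Put $u=LS/\Gamma$. A block of order $k$ raises $u$ by $\mu^k/\Gamma$, and blocks start only while $u<\bar u:=\Gamma\sigma/(16\delta)$. Note that $\bar u\ge1$. At most $2\Gamma$ blocks start with $u<1$, each with one step. At most $\sqrt2\,\Gamma+1\le2\Gamma$ blocks start with $\mu^k\le u<\mu^{k+1}$, each with $2^k=\mu^{k\theta}$ steps. The stage therefore has at most
\[
2\Gamma+4\Gamma\bar u^\theta\le6\Gamma\bar u^\theta\le\Gamma^{1+\theta}(\sigma/\delta)^\theta
\]
steps. Since $\Gamma_j^2\le128\cdot4^\rho Q(\sigma_j)$,
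\[
T\le(128\cdot4^\rho)^\beta\Big[Q(\sigma_*)^\beta(\sigma_*/\epsilon)^\theta+\sum_{j<J}Q(\sigma_j)^\beta\Big].
\]
For $j<J$ we have $\sigma_j>\sigma_*\ge\Delta_c$, so $Q(\sigma_j)\le2K_\rho D^2\sigma_j^{\rho-1}$. If $\rho>1$, the resulting geometric sum is $O(T_{\rm warm})$. If $\rho<1$, it is $O(Q(\sigma_*)^\beta)$. If $\rho=1$, use $J\le1+\log_2(\Delta/\sigma_*)$ and $K_1D^2\le Q(\sigma_*)$. \qed

\subsection{Proof of Corollary~\ref{cor:one}}

Let $P=K_1D^2$, $j=\lceil P^{(1-\theta)/6}\rceil$ and $r=j/(4\sqrt{K_1})$. Applying Lemma~\ref{lem:basic}(b) $j$ times, starting from $s=\Delta_c$, shows that $F\le2^j\Delta_c$ within distance $r$ of $w^\star$.

While $F(w_t)>2^j\Delta_c$, use $\eta_t=r/\nm{\nabla f(w_t)}$. With $e=\nabla f(w_t)/\nm{\nabla f(w_t)}$, convexity and $f(w^\star+re)<f(w_t)$ give $\ip e{w_t-w^\star}\ge r$. Each such step therefore lowers $\nm{w_t-w^\star}^2$ by at least $r^2$, and there are at most $16P/j^2$ of them. Unless the gap is already at most $\epsilon$, apply Theorem~\ref{thm:upper} from the point reached, with the same $D$ and a gap bound of at most $2^j\Delta_c$. The total is $O(P/j^2+jP^\beta+Q(\epsilon)^\beta)$, which is the stated bound. \qed

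\section{Proofs for Section~\ref{sec:lower}}

Zero learning rates can be deleted, so all steps are assumed positive. We build a smooth function that passes an overshoot from one long step to the next. We then show that every short schedule with a large sum amplifies the overshoot, and finally place a wall where it lands.

\subsection{Passing On an Overshoot}

Fix $0<\zeta\le\frac12$ and put $C_\zeta=3\zeta^{-1}\exp(\zeta^{-3})$. Given steps $h_0,h_1,\dots$, a \emph{chain} is a list of times $t_1<\dots<t_k$, called \emph{checkpoints}, with $b_i:=h_{t_i}\ge C_\zeta$. Let $s_i=\sum_{t_{i-1}<t<t_i}h_t$, where $t_0=-1$. The \emph{gain} of the chain is $b_1\chi_2\cdots\chi_k$, where
\[
\chi_i=\frac{b_i}{(1+\zeta)^3(s_i+\zeta b_i+C_\zeta)}.
\]
Given $\gamma_1>0$, put $X_i=\gamma_1b_1\chi_2\cdots\chi_i$ and $\gamma_i=X_i/b_i$. Thus
\begin{equation}\label{eq:X}
X_{i-1}=\gamma_i(1+\zeta)^3(s_i+\zeta b_i+C_\zeta)\qquad(i\ge2).
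\end{equation}

\begin{lemma}\label{lem:chain}
On $\RR^{2k+2}$ there exist nonnegative, convex, Lipschitz $C^2$ functions $\Psi_1,\dots,\Psi_k$, pairs of affine functions $\mathcal P_1,\dots,\mathcal P_k$, a singleton $\mathcal P_{k+1}=\{p_\star\}$ with $p_\star$ affine and $\nm{\nabla p_\star}=1$, and orthonormal vectors $e_1',\dots,e_{k+1}'$ with the following properties. Let $\Psi=\sum_i\Psi_i$, $x_0=0$ and $x_{t+1}=x_t-h_t\nabla\Psi(x_t)$.
\begin{enumerate}
\item[(a)] For $t\le t_k$, we have $p_\star(x_t)\le0$, and $p(x_t)\le2\gamma_i(s_i+2)$ for $p\in\mathcal P_i$, $i\le k$. Moreover, $p_\star(x_{t_k+1})\ge X_k/2$.
\item[(b)] $\Psi_i=0$ wherever both members of $\mathcal P_i$ are below $-1$. Also $\Psi_1(0)\le3\gamma_1^2(s_1+2)$, and $\Psi_i(0)=0$ for $i\ge2$.
\item[(c)] Moving in the direction $-e_i'$ lowers each member of $\mathcal P_i$ at rate at least $\zeta^2$. For $j\ne i$ it changes neither $\Psi_j$ nor the members of $\mathcal P_j$.
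\item[(d)] $\nabla^2\Psi\preceq2I$ and $\sum_i\sum_{p\in\mathcal P_i}\nabla p\nabla p^\top\preceq4I$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A planar piece.} Write points of $\RR^2$ as $y=(y',y'')$. Relabel the steps strictly between $t_{i-1}$ and $t_i$ as $h_1,\dots,h_n$, where $n\ge0$, and let $s$ be their sum. Set $y_{n+1}=(0,2)$ and $u_{n+1}=(0,1)$. For $j=n,\dots,1$ define
\[
v_j=y_{j+1}+(\zeta h_j,0),\qquad u_j=v_j/\nm{v_j},\qquad y_j=v_j+h_ju_j.
\]
Put $g_j=u_j+(\zeta,0)$ and $\xi_j=y_j+(\zeta,0)$. All coordinates are nonnegative, and
\[
\xi_{j+1}=\xi_j-h_jg_j,\qquad y_j=\nm{y_j}u_j,\qquad\nm{y_j}\ge2,\qquad g_{n+1}=(\zeta,1).
\]
Also $\xi_j'\le(1+\zeta)s+\zeta$ and $\xi_j''\le s+2$, and both $\nm{\xi_j}$ and $\zeta\xi_j'+\xi_j''$ are at most $2(s+2)$.

We need a sharper bound on $\xi_1''$. The ratios $\tau_j=y_j'/y_j''$ satisfy $\tau_j=\tau_{j+1}+\zeta h_j/y_{j+1}''$. Since $\log(y_j''/y_{j+1}'')\le h_j/y_{j+1}''$, we get $y_j''\le2e^{\tau_j/\zeta}$. Let $j_0$ be the smallest index with $\tau_{j_0}\le\zeta^{-2}$. For $j<j_0$ we have $u_j''\le1/\tau_j<\zeta^2$. Hence $\xi_1''\le2\exp(\zeta^{-3})+\zeta^2s$, and
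\begin{equation}\label{eq:entry}
\xi_1'+\xi_1''/\zeta\le(1+2\zeta)s+C_\zeta.
\end{equation}

Let $K=\operatorname{conv}\{0,g_1,\dots,g_{n+1}\}$ and $\Phi(\xi)=\max_{g\in K}\{\ip g\xi-\frac12\nm g^2\}$. This function is convex and nonnegative. Its gradient is the projection onto $K$, which is $1$-Lipschitz and has norm at most $\frac32$. We have $\xi_j-g_j=(\nm{y_j}-1)u_j$, and $\ip{u_j}{g-g_j}<0$ for every vertex $g\ne g_j$ of $K$. So $\nabla\Phi=g_j$ in a neighborhood of $\xi_j$. Since $K$ lies in the cone generated by $(1,0)$ and $(\zeta,1)$, the function $\Phi$ vanishes on the open cone
\[
\mathcal O=\{\xi:\ \xi'<0,\ \zeta\xi'+\xi''<0\}.
\]
Piece $i$ is the rescaled function $\Phi_i(\xi)=\gamma_i^2\Phi(\xi/\gamma_i)$.

\emph{Linking the pieces.} Let $e_1,\dots,e_{k+1},e_1',\dots,e_{k+1}'$ be an orthonormal basis. Put $c=1/(1+\zeta)$ and $a_i=ce_i+\sqrt{1-c^2}\,e_i'$. Piece $i$ acts on the coordinates
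\[
\Xi_i(x)=(\ip{a_i}x,\,-\ip{e_{i+1}}x)+o_i.
\]
Define a trajectory from $x_0=0$ by using, at the times $t_{i-1}<t\le t_i$, the successive gradients $\gamma_i(g_j'a_i-g_j''e_{i+1})$ of piece $i$. Choose the offset $o_i$ so that $\Xi_i(x_{t_{i-1}+1})=\gamma_i\xi_1$. A step $h$ of piece $i$ changes $\Xi_i$ by $-h\gamma_ig_j$, raises $\Xi_{i+1}'$ by $ch\gamma_ig_j''$, and raises $\Xi_{i-1}''$ by $ch\gamma_ig_j'$. It changes no other such coordinate. In particular, $\Xi_i$ visits the points $\gamma_i\xi_j$ during the turn of piece $i$. We check that $\Xi_i\in\mathcal O$ at all other times $t\le t_k$.

Before the turn of piece $i\ge2$, we have $\Xi_i''=\gamma_i\xi_1''$ and $\Xi_i'\le\gamma_i\xi_1'-cX_{i-1}$. By \eqref{eq:X} and \eqref{eq:entry}, $\Xi_i'<-\Xi_i''/\zeta<0$, so $\Xi_i\in\mathcal O$.

Just after the turn of piece $i<k$, we have $\Xi_i=\gamma_i(\zeta(1-b_i),2-b_i)$. The first coordinate stays fixed from then on. The second rises in total by at most
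\[
c\gamma_{i+1}\big((1+\zeta)s_{i+1}+\zeta b_{i+1}\big)\le(1+\zeta)^{-3}X_i\le(1-\zeta)X_i\le\gamma_i(b_i-2).
\]
So $\Xi_i'<0$ and $\Xi_i''\le0$, and again $\Xi_i\in\mathcal O$.

Thus each $\Phi_i$ is affine near the finitely many points $\Xi_i(x_t)$, $t\le t_k$. Convolve it with a smooth radial probability density of radius below $\frac12$, small enough to leave it unchanged near these points. Let $\Psi_i$ be the result composed with $\Xi_i$. The trajectory above is then the GD trajectory of $\Psi$ up to time $t_k+1$.

Take $\mathcal P_i=\{\Xi_i',\ \zeta\Xi_i'+\Xi_i''\}$ and $p_\star(x)=\ip{a_{k+1}}{x-x_{t_k}}$. Along the trajectory $p_\star$ is nondecreasing, and the last step raises it by $cX_k$. This and the bounds above give (a) and (b). Part (c) follows from $\sqrt{1-c^2}\ge\zeta$. Part (d) holds because $\{a_i\}$ and $\{e_i\}$ are each orthonormal.
\end{proof}

\subsection{Finding a Chain with Large Gain}

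Consider a list $a_0,b_1,a_1,\dots,b_n,a_n$ with $a_j>0$ and $b_j\ge0$. For $U\subseteq\{1,\dots,n\}$, deleting the entries $b_j$, $j\in U$, cuts the list into $|U|+1$ intervals. Let $P(U)$ be the product of the interval sums divided by $\prod_{j\in U}b_j$, with value $+\infty$ if the denominator is zero.

\begin{lemma}\label{lem:extremal}
$\min_UP(U)\le\big(\sum_ja_j^\theta\big)^{1/\theta}$.
\end{lemma}

\begin{proof}
We first prove a scalar inequality, which also underlies the analysis in \cite{gsw}:
\begin{equation}\label{eq:scalar}
x,y>0,\quad x+y+xy=1\qquad\Longrightarrow\qquad x^\theta+y^\theta\ge1.
\end{equation}
Put $y=(1-x)/(1+x)$ and $\varphi(x)=x^\theta+y^\theta-1$. Then $\varphi$ vanishes at $0$, at $x_*=\sqrt2-1$ and at $1$. The derivative $\varphi'$ has the sign of
\[
\psi(x)=(1-\theta)\log(y/x)+2\log(1+x)-\log2.
\]
The function $x(1-x^2)\psi'(x)=2x(1-x)-(1-\theta)(1+2x-x^2)$ is quadratic, so $\psi$ has at most three zeros in $(0,1)$. One is $x_*$, and Rolle's theorem for $\varphi$ gives one on each side of $x_*$. Hence $\varphi$ has no zero in $(0,x_*)$. It is positive there because $\psi(0+)=+\infty$. Symmetry in $x$ and $y$ gives \eqref{eq:scalar}.

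We now use induction on $n$, the case $n=0$ being trivial. Fix the $a_j$ and regard $V=\min_UP(U)$ as a continuous function of $b\in[0,\infty)^n$. The choice $U=\{j:b_j\ge1\}$ shows that $V\to0$ as $\nm b\to\infty$. So $V$ attains its maximum, and it suffices to treat a maximizer $b$. Call $U$ \emph{tight} if $P(U)=V$.

Adding an index $j$ to $U$ multiplies $P$ by $AB/(b_j(A+b_j+B))$, where $A$ and $B$ are the sums of the two intervals created. This factor is strictly increasing in $A$ and in $B$. Adding indices one at a time therefore shows, for sets with finite $P$, that
\[
P(U\cup U')\,P(U\cap U')\le P(U)\,P(U'),
\]
with strict inequality if $U$ and $U'$ are nonempty and disjoint. So the intersection of two nonempty tight sets is nonempty and tight.

Some nonempty set is tight, since otherwise a small increase of $b_1$ would raise $V$. Let $U_0$ be the intersection of all nonempty tight sets. The empty set is tight too, since otherwise a small decrease of some $b_j$, $j\in U_0$, would raise $V$.

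Suppose $U_0$ contains distinct $i,j$, with $b_i\ge b_j$. Multiply $b_i$ by $e^u$ and $b_j$ by $e^{-u-u^3}$, for small $u>0$. For every nonempty tight $U$, this multiplies $P(U)$ by $e^{u^3}$. It changes $P(\emptyset)$ by $(b_i-b_j)u+\frac12(b_i+b_j)u^2+O(u^3)>0$. This contradicts maximality.

Hence $U_0=\{j\}$ and $V=A+b_j+B=AB/b_j$, where $A$ and $B$ are the sums on the two sides of $b_j$. As $\{j\}$ minimizes $P$, the numbers $A$ and $B$ are the minima of $P$ for the two shorter lists. By induction, $A^\theta+B^\theta\le\sum_ia_i^\theta$. Finally, \eqref{eq:scalar} with $x=A/V$ and $y=B/V$ gives $V^\theta\le A^\theta+B^\theta$.
\end{proof}

\begin{lemma}\label{lem:gain}
For $0<\theta'<\theta$ there are $\zeta\in(0,\frac12]$ and $C_1$ with the following property. Let $M\ge C_\zeta$. If a list of $n$ positive steps has no chain with at most $C_1\log M$ checkpoints and gain at least $M$, then its sum is at most $C_1(M+nM^{1-\theta'})$.
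\end{lemma}

\begin{proof}
Choose $\zeta$ with $28\zeta^{\theta-\theta'}\le e^{-2}$, and require $C_1\ge10/\zeta$. Chains with one checkpoint show that all steps are below $M$. Let $N(u)$ be the number of steps larger than $u$, and let $Z=\sup_{u>0}u^{\theta'}N(u)$. The sum of the steps is $\int_0^MN(u)\,du\le5ZM^{1-\theta'}$. It thus suffices to prove $Z=O(n+M^{\theta'})$.

Choose $\tau<M$ with $\tau^{\theta'}N(\tau)\ge Z/2$. Put $N=N(\tau)$ and $t=\zeta\tau$. If $t<C_\zeta$, then $Z=O(n)$. Assume $t\ge C_\zeta$, and put $\Lambda=\log(M/t)\in[1,\log M]$. We show that $N\le4\Lambda$, which gives
\[
Z\le8\tau^{\theta'}\log\frac M{\zeta\tau}\le\frac8{\theta'}\Big(\frac M\zeta\Big)^{\theta'}.
\]
We may assume $N\ge2$.

Call a step \emph{large} if it exceeds $\tau$, \emph{medium} if it lies in $(t,\tau]$, and \emph{small} otherwise. By the choice of $\tau$, $N(u)\le2N(\tau/u)^{\theta'}$ for all $u$. Hence $N(t)\le2\zeta^{-\theta'}N$, and the small steps sum to at most $\int_0^tN(u)\,du\le10\zeta^{-\theta'}Nt$.

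Consecutive large steps bound $N-1$ windows. In each window, the medium steps separate runs of small steps, possibly empty. Give each run the weight $a=2t+(\text{its sum})$. There are at most $N(t)$ runs in all, so the total weight is at most $14\zeta^{-\theta'}Nt$. In each window apply Lemma~\ref{lem:extremal} to the weights and the medium steps, and let $V$ be the minimum of $P$. Since $a^\theta\le t^{\theta-1}a$,
\[
\sum_{\rm windows}(V/\tau)^\theta\le14\zeta^{\theta-\theta'}N\le e^{-2}(N-1).
\]
The AM--GM inequality gives $\prod_{\rm windows}(\tau/V)\ge e^{2(N-1)}\ge e^N$.

Take as checkpoints all large steps and, in each window, the medium steps of a minimizing set. For $i\ge2$, since $\chi_i$ increases with $b_i$ and $\zeta\tau+C_\zeta\le2t$,
\[
\chi_i\ge(1+\zeta)^{-3}\,\frac{\min\{b_i,\tau\}}{s_i+2t}.
\]
Here $s_i+2t$ is at most the corresponding interval sum in $P$. Therefore
\[
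\sum_{i\ge2}\log\chi_i\ge N-3\zeta N(t)\ge N-6\zeta^{1-\theta'}N\ge N/2.
\]
This sum has at most $2N/\zeta$ terms. Split them into at most $N/(4\Lambda)+1$ consecutive groups of at most $\lceil8\Lambda/\zeta\rceil$ terms. Each group, together with the preceding checkpoint, is a chain with at most $C_1\log M$ checkpoints. Its gain is below $M$ and its first step exceeds $t$, so the group contributes less than $\Lambda$. Thus $N/2\le N/4+\Lambda$, as required.
\end{proof}

\subsection{The Hard Instance}

From now on $\rho>1$. For a level $\sigma\in\{\Delta_c,\Delta\}$, measure function values in units of $\sigma$ and lengths in units of $(\sigma^{1-\rho}/K_\rho)^{1/2}$. All learning rates are multiplied by a common constant. The curvature bound becomes
\[
\ell(s)=\kappa+s^\rho,\qquad\kappa=(\Delta_c/\sigma)^\rho\le1.
\]
We keep the letters $D,\Delta,\epsilon$ for the rescaled quantities. Thus the new $D^2$ is the old $K_\rho D^2\sigma^{\rho-1}$, and the new $\Delta$ is at least $1$. With $r_\kappa=\kappa^{(1-\rho)/(2\rho)}\ge1$, we have $D=Rr_\kappa$.

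\begin{lemma}\label{lem:wall}
There is $m=m(\rho)\ge1$ such that, for all $0<\kappa\le1$ and $G>0$, some convex $C^2$ function $\omega:\RR\to\RR$ satisfies
\[
\omega=0\text{ on }(-\infty,0],\qquad\omega'=G\text{ on }[mr_\kappa,\infty),\qquad\omega''\le(\kappa+\omega^\rho)/20.
\]
We call it a \emph{$\kappa$-wall of slope $G$}.
\end{lemma}

\begin{proof}
The scaling $x\mapsto\kappa^{1/\rho}\omega(x/r_\kappa)$ reduces the claim to $\kappa=1$. Let $\alpha=2/(\rho-1)$ and $B(u)=\max\{u,0\}^3(1-u)^{-\alpha}$ for $u<1$. This function is convex and $C^2$. The ratio $B''/(1+B^\rho)$ is bounded because $\alpha+2=\alpha\rho$. For large $m$, the function $W(x)=B(x/m)$ therefore has $W''\le(1+W^\rho)/20$.

Follow $W$ up to a point $x_1\in(0,m)$. Then let the second derivative fall linearly to $0$ on $[x_1,m]$ and remain $0$. The curvature inequality is preserved. The final slope depends continuously on $x_1$ and takes every value in $(0,\infty)$.
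\end{proof}

Assume $R\ge8m$. For $0<\delta\le1$, let $\psi$ be a $\kappa$-wall of slope $\delta/D$. Then $\psi(D/2)\le\delta/2$, and $\psi\ge\delta/8$ on $[D/4,\infty)$. GD on $\psi$ from $z_0=D/2$ keeps $z_t\ge3D/8$ while the learning rates used sum to at most $D^2/(8\delta)$. Hence, if $\delta>8\epsilon$, every successful schedule has
\begin{equation}\label{eq:mass}
\sum_{t<T}\eta_t>\frac{D^2}{8\delta}.
\end{equation}
Put $\kappa_1=8^{-\rho}$, $\lambda=\kappa_1/8$, $X_*=2(mr_{\kappa_1}+1)$ and $h_t=\lambda\eta_t$.

\begin{lemma}\label{lem:embed}
There is $c_1=c_1(\rho,\zeta)\in(0,\lambda/8]$ with the following property. Let $R^2\ge1/c_1$ and $8\epsilon<\delta\le1$. Suppose $(h_t)$ has a chain with $k$ checkpoints, and $S\ge0$ satisfies
\[
\sum_{t<t_k}h_t\le S,\qquad S+2\le c_1D^2/\delta,\qquad\text{gain}\ge X_*\sqrt{8(S+2)/\delta}.
\]
Suppose also that either \emph{(I)} $\kappa=1$, or \emph{(II)} $\delta=1$ and $k\le c_1R^2$. Then the schedule is not successful.
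\end{lemma}

\begin{proof}
Take $c_1$ small enough that $R\ge8m$. Let $\gamma_1=\sqrt{\delta/(8(S+2))}$, so that $X_k\ge X_*$. Shorten the chain so that $k$ is the first index with this property, and apply Lemma~\ref{lem:chain}. Put
\[
W_i=2\gamma_i(s_i+2)+mr_\kappa+2\quad(i\le k),\qquad W_{k+1}=mr_\kappa+2.
\]
We have $\gamma_1(s_1+2)\le\sqrt{c_1}D$. By \eqref{eq:X}, $\gamma_i(s_i+2)\le X_{i-1}<X_*$ for $2\le i\le k$. Thus $W_1^2=O(c_1D^2)$, and in case (II) also $\sum_iW_i^2=O(c_1D^2)$. The implied constants depend only on $\rho$.

Let $\omega_0$ be a $\kappa$-wall of slope $1$, let $\omega_+$ be a $\kappa_1$-wall of slope $G$, and let $\omega_-$ be a $\kappa$-wall of slope $\nu G$. The numbers $G,\nu$ and $B$ are chosen below. Define
\begin{align*}
f(x,z)={}&\psi(z)+\lambda\Psi(x)+\omega_+(p_\star(x))+\omega_-(-p_\star(x)-B)\\
&+\sum_{i=1}^{k+1}\sum_{p\in\mathcal P_i}\omega_0\big(p(x)+W_i(5-16z/D)\big).
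\end{align*}
The double sum is omitted in case (I). In case (II) it keeps $f$ large wherever $\Psi$ or $\omega_+$ is curved. All terms are convex, nonnegative and $C^2$. The starting point is $w_0=(0,D/2)$.

\emph{The minimizer.} Let $x^\star=-6\zeta^{-2}\sum_iW_ie_i'$, keeping only $i=1$ in case (I), and let $w^\star=(x^\star,0)$. By Lemma~\ref{lem:chain}(a) and (c), $p(x^\star)\le-5W_i$ for $p\in\mathcal P_i$ and every index $i$ kept. Choose $B>0$ so large that the $\omega_-$ term vanishes near $x^\star,x_0,\dots,x_{t_k}$. By Lemma~\ref{lem:chain}(a)--(c), every term of $f$ then vanishes at $w^\star$, so $f^\star=0$. For small $c_1$, $\nm{w_0-w^\star}\le D$.

\emph{The curvature.} We claim that $\ell(f)\ge\kappa_1$ wherever $\lambda\Psi$ or $\omega_+\circ p_\star$ has a nonzero Hessian. In case (I) this is clear. In case (II), some $p\in\mathcal P_i$ has $p(x)\ge-1$ at such a point. If $z\ge D/4$, then $f\ge\psi(z)\ge\frac18$. If $z<D/4$, the argument of the corresponding $\omega_0$ is at least $W_i-1\ge mr_\kappa+1$, so $f\ge1$. This proves the claim.

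Consequently, the first four terms of $f$ have Hessian norms at most $\ell(f)$ times $\frac1{20}$, $\frac14$, $\frac2{20}$ and $\frac1{20}$, respectively. By Lemma~\ref{lem:chain}(d), the double sum has Hessian norm at most
\[
\frac{\ell(f)}{20}\Big(8+1024\sum_iW_i^2/D^2\Big)\le\frac9{20}\ell(f)
\]
for small $c_1$. Altogether, $\nm{\nabla^2f}\le\ell(f)$.

\emph{The trajectory up to time $t_k$.} By induction, $w_t=(x_t,z_t)$ for $t\le t_k+1$, where $x_t$ is the trajectory of Lemma~\ref{lem:chain} and $z_t$ is GD on $\psi$. Indeed, $S/\lambda\le D^2/(8\delta)$ gives $z_t\ge3D/8$ for $t\le t_k$, so $5-16z_t/D\le-1$. By Lemma~\ref{lem:chain}(a) and the choice of $B$, the terms with $\omega_0$ and $\omega_\pm$ then vanish at $w_t$, together with their gradients. Hence $f(w_t)\ge\delta/8>\epsilon$ for $t\le t_k$. Also
\[
f(w_0)\le\delta/2+3\gamma_1^2(S+2)\le\delta\le\Delta,
\]
so Assumption~\ref{as} holds.

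\emph{The trajectory after time $t_k$.} Let
\[
\mathcal B=\{p_\star\ge mr_{\kappa_1}+1\}\cup\{p_\star\le-B-mr_\kappa-1\}.
\]
On $\mathcal B$ we have $f\ge\min\{1,\nu\}G$. Since $X_k\ge X_*$, the point $w_{t_k+1}$ lies in $\mathcal B$. Suppose $t\ge t_k+2$ and $w_{t_k+1},\dots,w_{t-1}\in\mathcal B$. Let $I_+$ and $I_-$ be the sets of those times spent in the first and second parts of $\mathcal B$. The terms of $f$ other than $\omega_\pm$ are Lipschitz and independent of $G$. So
\[
p_\star(w_t)=G\Big(\nu\sum_{i\in I_-}\eta_i-\sum_{i\in I_+}\eta_i\Big)+O(1)\qquad\text{as }G\to\infty.
\]
Choose $\nu>0$ so that the bracket is nonzero for each of the finitely many pairs of index sets that are not both empty. For large $G$, induction gives $w_t\in\mathcal B$ and $f(w_t)>\epsilon$ for all $t_k<t\le T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\zeta,C_1$ from Lemma~\ref{lem:gain} and $c_1$ from Lemma~\ref{lem:embed}. We run the same argument in two settings, with $\delta$ in rescaled units:
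\[
\text{(I)}\quad\sigma=\Delta_c,\ \delta=9\epsilon;\qquad\qquad\text{(II)}\quad\sigma=\Delta,\ \delta=1.
\]
In both, $8\epsilon<\delta\le1$, and $D\ge R$ is as large as we wish when $C$ is large. Put
\[
S=c_1D^2/\delta-2,\qquad M=3X_*D/\delta.
\]
Then $S\ge c_1D^2/(2\delta)\ge2C_1M$ and $M\ge\max\{C_\zeta,X_*\sqrt{8(S+2)/\delta}\}$. In setting (II), $D^2=R^2(\Delta/\Delta_c)^{\rho-1}$, so the hypothesis on $R$ also gives $C_1\log M\le c_1R^2$.

By \eqref{eq:mass} and $c_1\le\lambda/8$, a successful schedule has $\sum_th_t>S$. Take its shortest prefix with sum above $S$. Every chain in this prefix has $\sum_{t<t_k}h_t\le S$. By Lemma~\ref{lem:embed}, none has at most $C_1\log M$ checkpoints and gain at least $M$. Lemma~\ref{lem:gain} gives $S\le C_1(M+TM^{1-\theta'})$, and so
\[
T\ge\frac S{2C_1M^{1-\theta'}}=\Omega\big(D^{1+\theta'}\delta^{-\theta'}\big).
\]
In the original units, this is the first term of the theorem in setting (I) and the second in setting (II). Averaging the two bounds completes the proof. \qed

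\subsection{Proof of Theorem~\ref{thm:mono}}

Rescale with $\sigma=\Delta$ and take $\zeta=\frac12$. If $h_0\ge\max\{C_\zeta,4X_*\}$, the first step alone is a chain satisfying case (II) of Lemma~\ref{lem:embed} with $S=0$. So in a successful non-increasing schedule, all learning rates are bounded by a constant depending only on $\rho$. Now \eqref{eq:mass} with $\delta=9\epsilon$ gives $T=\Omega(D^2/\epsilon)$. In the original units this is $\Omega(K_\rho\Delta^\rho D^2/\epsilon)$, and $K_\rho\Delta^\rho\ge K_0$ because $\Delta\ge\Delta_c$. \qed

\end{document}
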